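# Balanced Principal Curves: Existence and Tuning-Free Estimation for Bounded Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal components are estimated by solving the population equations on the sample. This paper shows that the same can be done for principal curves once self-consistency is stated for half-spaces. Call a curve *balanced* if the data behind each normal hyperplane have the same mass and mean as the arc behind it. For a positive density on a convex support, every regular principal curve with a continuous projection index is balanced. Conversely, a balanced curve whose normal half-spaces are nested is principal.

We prove that every full-dimensional distribution with bounded support in $\mathbf R^d$, including a finite sample, has at least $d$ balanced curves. Almost surely, all balanced curves of the sample approach the set of balanced curves of the population. Their min-max variances converge at rate $n^{-1/2}$. For a smooth positive density on a smooth domain, each transversal and nondegenerate balanced curve is itself estimated at rate $n^{-1/2}$ away from its endpoints, with a Gaussian limit and asymptotic efficiency. The estimator has no bandwidth, penalty, length constraint or stopping rule.

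**Keywords:** principal curve, self-consistency, model selection, lift zonoid, min-max, efficient estimation

## 1. Introduction

Principal component analysis needs no model selection beyond the choice of a dimension. Every distribution with finite variance has $d$ components, and so does every sample. Their variances obey a min-max principle and are stable under perturbation. At a simple eigenvalue, the sample component is asymptotically normal. Principal curves were proposed as a nonlinear counterpart, and one would like them to share these properties.

Let $Y$ have distribution $P$ with support $\Omega\subset\mathbf R^d$, $d\ge2$.

**Definition 1 (Principal Curve, Hastie and Stuetzle, 1989)** *For a curve $\gamma$, let $\lambda_\gamma(y)$ be the largest parameter of a point of $\gamma$ nearest to $y$. The curve is principal if $E[Y\mid\lambda_\gamma(Y)]=\gamma(\lambda_\gamma(Y))$.*

We take principal curves to be of class $C^1$ with nonzero derivative. Duchamp and Stuetzle (1996a) showed that planar principal curves are saddle points of the mean squared projection distance. They posed the automatic choice of model complexity as an open problem.

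Most later theory controls complexity by a constraint or a penalty (Kégl et al., 2000; Biau and Fischer, 2012; Delattre and Fischer, 2020). Recent stability and consistency theorems also concern penalized curves (Warren et al., 2025; Meng and Perez, 2026). Such a target depends on the tuning parameter and is in general not self-consistent. Density ridges (Genovese et al., 2014) and curves defined by measure transport (Hallin et al., 2026) can be estimated consistently, but they are different objects.

Gerber and Whitaker (2013) argued that regularization should be unnecessary. They start from a coordinate mapping $\lambda$, set $\gamma(u)=E[Y\mid\lambda(Y)=u]$, and minimize

$$q(\lambda)^2=E\big[\langle Y-\gamma(\lambda(Y)),\gamma'(\lambda(Y))\rangle^2\big].$$

The zeros of $q$ are their *weak principal curves*. Their experiments suggested that a solution on the training data is usually a good solution for the population. They left stability and error bounds open. Their estimator still involves kernels and an initialization, and they note that the minima of the objective include pathological curves.

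This paper constructs an estimator with the property they were looking for. The starting point is their shift of attention from the curve to the level sets of $\lambda$. If $\Omega$ is convex, $\lambda$ is continuous and $q(\lambda)=0$, then the sublevel sets of $\lambda$ are half-spaces. Estimating the mean of a level set requires smoothing, whereas the mass and first moment of a half-space are sample averages. As the half-space varies, they trace out the boundary of a convex body, the lift zonoid of Koshevoy and Mosler (1998). We show that the principal curve is the velocity of a free motion on this boundary. Free motions still make sense on the lift zonoid of a sample, which is a polytope, and their velocities are the estimator.

We call these velocities balanced curves. For every $P$ whose support is bounded and not contained in a hyperplane, we prove the following.

- There are at least $d$ balanced curves. They are given by a min-max principle, and the min-max values satisfy an analogue of Weyl's inequality (Theorem 8).
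- No balanced curve of a large sample is far from the set of balanced curves of $P$. The min-max values are estimated at rate $n^{-1/2}$ (Theorem 9).

For a smooth positive density on a smooth domain, a transversal and nondegenerate curve is Lipschitz stable. Away from its endpoints it is estimated efficiently at rate $n^{-1/2}$ (Theorem 13). As a by-product, every smooth density on a ball with sufficiently small logarithmic gradient has at least $d$ principal curves in the sense of Definition 1 (Proposition 15).

Balanced curves and principal curves are not the same class. Proposition 3 shows where they agree, and Section 2.3 describes the differences. The closest earlier description of principal curves is the differential equation of Duchamp and Stuetzle (1996b), extended to $\mathbf R^d$ by Beinert et al. (2021). That equation requires a density. The smoothing argument of Section 2.2 follows the pattern of Pogorelov's (1949) construction of quasigeodesics on convex surfaces.

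## 2. Balanced Curves

Throughout, distributions have bounded support not contained in a hyperplane, and $Pf=\int f\,dP$. A *cut* along $(v,c)\in S^{d-1}\times\mathbf R$ is a measurable $\phi:\mathbf R^d\to[0,1]$ that equals $1$ where $v\cdot y<c$ and $0$ where $v\cdot y>c$. Its mass and moment form the vector $P[\phi\,(1,y)]\in\mathbf R^{1+d}$.

Curves are parametrized by mass. A *curve* is a bounded function $g:(0,1)\to\mathbf R^d$ of locally bounded variation. At a jump, $g$ takes the midpoint value, so that $d|g|^2=2g\cdot dg$. Write

$$dg=\nu\,ds,\qquad M(t)=\int_0^tg,$$

where $ds=|dg|$ is arc length and $\nu$ is the unit tangent.

**Definition 2 (Balanced Curve)** *The curve $g$ is balanced for $P$ if*

*(B1) for every $t$, some cut has mass and moment $(t,M(t))$;*

*(B2) for $ds$-almost every $t$, this cut can be taken along $(\nu(t),\nu(t)\cdot g(t))$.*

*The set of balanced curves is $\mathcal G(P)$.*

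The definition commutes with translations, so we center $P$ at its mean unless stated otherwise. The *lift zonoid* is the compact convex set

$$Z(P)=\{P[\phi\,(1,y)]:0\le\phi\le1\}.$$

Its slice $Z_t=\{m:(t,m)\in Z\}$ has support function

$$h(t,v)=\min_c\{ct+P(v\cdot y-c)_+\}.\tag{1}$$

A *contact element* of $Z$ is a tuple $(t,m,v,c)$ with $0<t<1$, $(t,m)\in Z$, $|v|=1$ and

$$v\cdot m-ct\le v\cdot m'-ct'\quad\text{for all }(t',m')\in Z.\tag{2}$$

Up to null sets, the minimizers of $P[\phi\,(v\cdot y-c)]$ are the cuts along $(v,c)$. Hence (B1) says that $M(t)\in\partial Z_t$, and (B2) says that $(t,M,\nu,\nu\cdot g)$ is a contact element.

In this form the definition applies to other convex bodies. Let $\mathcal Z(r,R)$ be the class of compact convex $Z\subset[0,1]\times\mathbf R^d$ that are invariant under $(t,m)\mapsto(1-t,-m)$ and satisfy

$$r\min(t,1-t)\le h(t,v)\le R\min(t,1-t)\qquad(|v|=1).$$

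We call these sets *spindles* and put $\delta(Z,Z')=\sup_{t,|v|=1}|h-h'|$. By (1) at $t=1/2$ and concavity in $t$, the lift zonoid is a spindle with

$$R=\max_{y\in\Omega}|y|,\qquad r=\min_{|v|=1,\,c}P|v\cdot y-c|>0.\tag{3}$$

The *reversal* $g^*(t)=g(1-t)$ of a balanced curve is balanced, with $M^*(t)=-M(1-t)$. A *half-curve* is a curve on $(0,1/2)$ that satisfies (B1) and (B2) there. Its value at $1/2$ is the left limit.

If $(t,M(t),v,c)$ is any contact element, then $t'\mapsto v\cdot M(t')-ct'$ is minimal at $t$. Therefore

$$v\cdot g(t)=c\quad\text{whenever $g$ is continuous at $t$.}\tag{4}$$

**Proposition 3** *Let $P$ have a density whose positivity set is open and connected.*

*(a) Each $(t,m)$ with $0<t<1$ and $m\in\partial Z_t$ belongs to exactly one contact element. Every balanced curve is continuous, and is $C^1$ in arc length.*

*(b) If $g$ is balanced and the sets $A_t=\{y\in\Omega:\nu(t)\cdot(y-g(t))<0\}$ increase with $t$, then $g$ is a principal curve.*

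*(c) Let $\lambda$ map $\Omega$ continuously onto an interval. Suppose that its conditional expectation curve $\gamma$ is $C^1$, that $\gamma'\ne0$, and that $q(\lambda)=0$. If $\{\lambda\le u\}$ agrees almost surely with $\{\gamma'(u)\cdot(y-\gamma(u))<0\}$ for every interior $u$, then $\gamma$, parametrized by mass, is balanced. This condition always holds when $\Omega$ is convex.*

**Proof** (a) Two contact elements at one point define half-spaces that agree almost surely. Their boundaries meet the open connected positivity set, so the half-spaces coincide. Along a balanced curve, $(v,c)$ is therefore a continuous function of $t$. By (4), $v\cdot g(t\pm)=c$. A jump would be parallel to $v$, so there is none.

Hyperplanes have mass zero, so each $(v,c)$ touches $Z$ at only one point. Thus $\partial Z$ contains no segment, and $g$ is constant on no interval. Its derivative in arc length is the continuous function $v$.

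(b) Put $\lambda(y)=\inf\{t:y\in A_t\}$. Since $P(A_t)=t$, the variable $\lambda(Y)$ is uniform. The measure $d|y-g|^2=-2\nu\cdot(y-g)\,ds$ is nonpositive before $\lambda(y)$ and positive afterwards. So $\lambda=\lambda_g$ almost surely. The identity $E[Y;\lambda(Y)\le t]=M(t)$ is self-consistency.

(c) By continuity, $\{\lambda=u\}$ lies in the normal hyperplane $H_u$. Hence $t(u)=P(\lambda\le u)$ is continuous and strictly increasing. For $g=\gamma\circ t^{-1}$, self-consistency gives $E[Y;\lambda\le u]=M(t(u))$. This proves the first claim.

Let $\Omega$ be convex. Then $\operatorname{int}\Omega\setminus H_u$ has at most two components. On this set $\lambda-u$ has no zero and takes both signs. So $\{\lambda>u\}$ is almost surely one side of $H_u$. The points $\gamma(u')$ with $u'>u$ are conditional means and lie in the closure of that side. Hence $\gamma'(u)$ points into it. ■

### 2.1 Bounds and Compactness

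The next lemma takes the place of regularization: convexity of $Z$ bounds the size and the weighted length of every solution. Let $\alpha(T)$ be the supremum of $c-v\cdot m/t$ over contact elements with $t\le T$.

**Lemma 4** *Every half-curve of $Z\in\mathcal Z(r,R)$ satisfies $|g|\le3R$ and $r\int t\,ds\le6R^2$. For $T<1/2$,*

$$\Big|g(T)-\frac{M(T)}T\Big|\le\frac{8R}{r}\alpha(T),\qquad\int_{(0,T]}t^2\,ds\le\frac{32R^2}{r^2}T^2\alpha(T),\tag{5}$$

*and $\alpha(T)\to0$ as $T\to0$. Every balanced curve satisfies $|g|\le2R$.*

**Proof** Put $L=tg-M$, $K=(1-t)g+M$ and $c=\nu\cdot g$. Then $dL=t\,dg$ and $dK=(1-t)\,dg$. Testing (2) with $(0,0)$ and $(1,0)$ gives

$$d|L|^2=2t(tc-\nu\cdot M)\,ds\ge0,\qquad d|K|^2=2(1-t)\big((1-t)c+\nu\cdot M\big)\,ds\le0.$$

Since $-\nu\cdot M=h(t,-\nu)\ge rt$,

$$rt^2\,ds\le-tM\cdot dg=g\cdot L\,dt-d(M\cdot L).$$

Integrate, using $L(0+)=0$ and the monotonicity of $|L|$. This gives

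$$r\int_{(0,T]}t^2ds\le(\|g\|_\infty+R)\,T\,|L(T+)|,\qquad|L(T+)|^2\le2\alpha(T)\int_{(0,T]}t^2ds.\tag{6}$$

So $|L(T+)|/T\le2(\|g\|_\infty+R)\alpha(T)/r$.

Testing (2) at time $2t$ shows that

$$c-\frac{v\cdot m}t\le2\Big(\frac{h(t,-v)}t-\frac{h(2t,-v)}{2t}\Big).$$

The functions $h(t,\cdot)/t$ are monotone in $t$, bounded on the sphere and uniformly Lipschitz. They converge uniformly as $t\to0$, so $\alpha(T)\to0$.

It follows that $g-M/t\to0$, and hence $\limsup_{t\to0}|K|\le R$. By monotonicity, $|K|\le R$ throughout. This gives $|g|\le3R$, and (5) then follows from (6). Also,

$$r\int t\,ds\le-\int M\cdot dg=\int_0^{1/2}|g|^2-(M\cdot g)(\tfrac12)\le6R^2.$$

For a balanced curve, $|K|\le R$ on all of $(0,1)$. Reversal gives $|L|\le R$, and $g=K+L$. ■

**Lemma 5** *Let $Z_k\to Z$ in $\mathcal Z(r,R)$, and let $g_k$ be balanced curves, or half-curves, of $Z_k$. A subsequence converges in $L^2$ to a balanced curve, respectively a half-curve, of $Z$. If the contact elements of $Z$ are unique, the convergence is uniform on compact subsets of $(0,1)$, respectively $(0,1/2]$.*

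**Proof** By Lemma 4 and Helly's theorem, a subsequence converges boundedly almost everywhere, and $M_k\to M$ uniformly. Condition (B1) passes to the limit. Given (B1), condition (B2) is equivalent to the inequalities between measures

$$(m'-M)\cdot dg-\tfrac12(t'-t)\,d|g|^2\ge0\quad\text{for all }(t',m')\in Z.\tag{7}$$

These pass to the limit because $dg_k$ and $d|g_k|^2$ are locally bounded and converge weakly.

Suppose $(t,M(t))$ has only the contact element $(v,c)$, and fix a small $\eta>0$. On a short interval $I$ around $t$, and for large $k$, all contact elements along $M_k$ are within $\eta$ of $(v,c)$. By (4), $|v\cdot g_k-c|\le C\eta$ on $I$. Also $v\cdot dg_k\ge ds_k/2$ there. Hence $s_k(I)\le C\eta$, which gives locally uniform convergence. ■

### 2.2 Existence by Min-Max

Let $\mathcal X(Z)$ be the set of paths $M\in H^1([0,1];\mathbf R^d)$ with $M(t)\in\partial Z_t$ for $0<t<1$. Give it the uniform topology and the energy $\mathcal E(M)=\int|M'|^2$. For a principal curve, $\mathcal E$ is the explained variance.

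Reversal acts freely on $\mathcal X(Z)$ because $M(1/2)\ne0$. The *genus* of a compact invariant set $A$ is the least $k$ for which a continuous map $A\to\mathbf R^k\setminus\{0\}$ changes sign under reversal. In analogy with the Courant–Fischer formula, put

$$V_j(Z)=\inf_{\operatorname{genus}A\ge j}\ \sup_{M\in A}\mathcal E(M),\qquad1\le j\le d.$$

We use three standard facts. Continuous equivariant maps do not lower genus. The sphere $S^{d-1}$ has genus $d$. Passing to the zero set of one continuous odd real function lowers genus by at most one.

**Lemma 6** *Let $Z,\tilde Z\in\mathcal Z(r,R)$ and $\varepsilon=2\sup(\tilde h-h)_+/r$. Then $V_j(\tilde Z)\le(1+\varepsilon)V_j(Z)+2R^2\varepsilon$.*

**Proof** The body $Z^+=(1+\varepsilon)Z-(\varepsilon/2,0)$ contains $\tilde Z$. For $M\in\mathcal X(Z)$, the path

$$M^+(t)=(1+\varepsilon)M\Big(\frac{t+\varepsilon/2}{1+\varepsilon}\Big),\qquad0\le t\le1,$$

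lies on $\partial Z^+$. Its energy is at most $(1+\varepsilon)\mathcal E(M)$, and its endpoints have norm at most $R\varepsilon/2$. Let $\tilde M(t)$ be the point of $\tilde Z_t$ nearest to $M^+(t)$. It lies on $\partial\tilde Z_t$ and is continuous in $t$. Put $D=M^+-\tilde M$, and let subscripts denote values at $i/k$.

By convexity, $(\tilde M_{i-1}+\tilde M_{i+1})/2\in\tilde Z_{i/k}$. Hence $D_i\cdot(\tilde M_{i+1}-2\tilde M_i+\tilde M_{i-1})\le0$. Summation by parts, with $|\tilde M_1|,|\tilde M_{k-1}|\le R/k$, gives

$$\sum_i(\tilde M_{i+1}-\tilde M_i)\cdot(D_{i+1}-D_i)\ge-R^2\varepsilon/k.$$

Therefore $k\sum|\tilde M_{i+1}-\tilde M_i|^2\le\mathcal E(M^+)+2R^2\varepsilon$. Letting $k\to\infty$ gives the same bound for $\mathcal E(\tilde M)$. The map $M\mapsto\tilde M$ is continuous and equivariant. ■

Call a spindle *smooth* if the radial function $\rho(t,u)$ of $Z_t$ is smooth on $(0,1)\times S^{d-1}$ and linear in $t$ on some interval $[0,2\varepsilon]$. A *free motion* is a smooth path $M(t)\in\partial Z_t$ with $M''$ normal to $\partial Z_t$. This is the Euler–Lagrange equation of $\mathcal E$.

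**Lemma 7** *(a) Every $Z\in\mathcal Z(r,R)$ is a limit of smooth spindles whose constants tend to $(r,R)$.*

*(b) In a smooth spindle, the velocity of a free motion satisfies (B1) and (B2). For $\omega\in S^{d-1}$, the initial ray $\rho(t,\omega)\omega$ continues to a free motion $M_\omega$ on $[0,1/2]$ that depends smoothly on $\omega$. For each $t\in(0,1/2]$, the map $\omega\mapsto M_\omega(t)/|M_\omega(t)|$ has degree one.*

**Proof** (a) Spindles correspond to functions $h$ that are concave in $t$, sublinear in $v$, and obey the stated bounds and symmetry. Replace $h$ by its chords on $[0,3\varepsilon]$ and $[1-3\varepsilon,1]$, and extend it linearly in $t$. Convolve in $t$ with an even smooth kernel supported in $[-\varepsilon,\varepsilon]$. Convolve in $v$ with a smooth approximate identity on $SO(d)$. Finally add $\varepsilon b(t)|v|$, where $b$ is the same convolution of $\min(t,1-t)$.

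These steps preserve concavity, sublinearity and symmetry, and change the constants by $O(\varepsilon)$. The result is smooth, with positive definite Hessian on $v^\perp$. So $v\mapsto\nabla_vh(t,v)$ parametrizes the boundary of each slice diffeomorphically, and the radial function is smooth.

(b) Let $(v,c)$ be the contact element at time $t$. Minimality of $v\cdot M(t')-ct'$ at $t$ gives $v\cdot M'=c$ and $v\cdot M''\ge0$. This is (B2). The proof of Lemma 4 bounds $|M_\omega'|$ by $3R$ on its interval of existence in $(0,1/2)$, so the motion reaches $1/2$. Varying $t$ gives a homotopy to the identity. ■

**Theorem 8** *Let $Z\in\mathcal Z(r,R)$. For each $j\le d$ there is a balanced curve with $\int|g|^2=V_j(Z)$. If two of these values coincide, there are infinitely many balanced curves. In all cases there are at least $d$, counted up to reversal. Moreover, $V_j$ is monotone under inclusion, and on $\mathcal Z(r,R)$*

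$$|V_j(Z)-V_j(\tilde Z)|\le\frac{12R^2}{r}\,\delta(Z,\tilde Z).\tag{8}$$

**Proof** *Smooth spindles.* Let $\mathcal X_0\subset\mathcal X$ consist of the paths that are affine on $[0,\varepsilon]$ and on $[1-\varepsilon,1]$. Through $u=M/|M|$, it is the complete Hilbert manifold $H^1([\varepsilon,1-\varepsilon];S^{d-1})$. The constant maps $u$ form a set of genus $d$, so $V_j$ is finite.

The value $V_j$ is unchanged if only $H^1$-compact subsets of $\mathcal X_0$ are used. To see this, take a compact invariant $A\subset\mathcal X$ of bounded energy. Interpolate its paths linearly at $0$, at $1$, and on a fine uniform grid of $[\varepsilon,1-\varepsilon]$. This does not raise the energy. Then apply the radial projection $\Psi(t,\cdot)$ onto $\partial Z_t$. Average the identity $M'=\Psi_t(t,M)+\Psi_m(t,M)M'$ over a grid cell. It shows that the projection changes the velocity on that cell by $o(1)(1+\text{mean of }|M'|)$, uniformly on $A$ as the mesh tends to zero. So the energy rises by $o(1)$. The resulting map is equivariant and continuous into $H^1$.

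Let $f$ be smooth and even on $S^{d-1}$, and put $\mathcal E_\eta=\mathcal E+\eta f(u(1/2))$. This is the action of a Lagrangian that is quadratic and positive definite in the velocity, plus smooth functions of three point values. Such actions satisfy the Palais–Smale condition (Benci, 1986; Abbondandolo and Schwarz, 2009). The point terms do not affect this, because their differentials converge along uniformly convergent subsequences. On a complete Hilbert manifold with a free isometric involution, every finite genus min-max value of a smooth invariant function that is bounded below and satisfies this condition is a critical value (Palais, 1966).

A critical point of $\mathcal E_\eta$ is a free motion away from the times $\varepsilon$, $1/2$ and $1-\varepsilon$. At those times both one-sided velocities satisfy $v\cdot g=c$, so their difference is tangent to $\partial Z_t$. Stationarity makes the difference zero at $\varepsilon$ and $1-\varepsilon$, and at most $C(f,r)\eta$ at $1/2$. Thus the critical point consists of some $M_\omega$ and the reversal of some $M_{\omega^*}$. For $\eta=0$ its velocity is balanced.

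The critical values of $\mathcal E$ form a null set. Indeed, put $e(\omega)=\int_0^{1/2}|M_\omega'|^2$. The first variation is $de=2M_\omega'\cdot dM_\omega$, evaluated at $1/2$. So each critical value of $\mathcal E$ is a critical value of the smooth function

$$e(\omega)+e(\omega^*)-2M_\omega'(\tfrac12)\cdot\big(M_\omega(\tfrac12)+M_{\omega^*}(\tfrac12)\big),$$

and Sard's theorem applies.

*General spindles.* Take smooth $Z_k\to Z$. Lemma 6 gives $V_j(Z_k)\to V_j(Z)$, and Lemma 5 gives a balanced curve with this energy. In particular $V_j\le4R^2$. Monotonicity and (8) now follow from Lemma 6.

*Multiplicity.* We use a perturbation device familiar from spectral invariants (Viterbo, 1992; Buhovsky et al., 2022). Suppose $V_j(Z)=V_{j+1}(Z)$ and there are only finitely many balanced curves. Choose an equator that misses all their directions $u(1/2)$. Choose a smooth even $f$ with $0\le f\le1$ that vanishes near these directions and equals $1$ on the equator.

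Let $c_k(\eta)$ be the $(j+1)$st min-max value of $\mathcal E_\eta$ for $Z_k$. In a set of genus $j+1$, the paths with $u(1/2)$ on the equator have genus at least $j$. Hence $c_k(\eta)\ge V_j(Z_k)+\eta$. So there are $\eta_k\to0$ with $c_k(\eta_k)>c_k(0)$.

Since $c_k$ is continuous, it takes a value on $[0,\eta_k]$ that is not a critical value of $\mathcal E$. The corresponding critical point has $u(1/2)\in\operatorname{supp}f$. Both its halves obey Lemma 4, and it satisfies (7) up to an atom of size $O(\eta_k)$ at $1/2$. As in Lemma 5, a subsequence converges to a balanced curve of $Z$ with $u(1/2)\in\operatorname{supp}f$. This is a contradiction. ■

### 2.3 Remarks

If the normal hyperplanes of a balanced curve cross inside the support, part of the mass is swept backwards and is counted with a negative sign. Such a curve need not be principal. In the other direction, Proposition 3(c) does not cover closed curves, curves with ambiguity points, or spirals whose normal hyperplanes meet distant parts of the support.

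The definition also shows directly why noise is not interpolated. Consider a step function that visits each sample point for time $1/n$. It is balanced only if the bisector of every consecutive pair separates all earlier points from all later ones.

## 3. An Estimator for Data Sets

Let $P_n$ be the empirical distribution of $n$ independent copies of $Y$. The estimator is $\mathcal G(P_n)$. By Theorem 8, it contains at least $d$ curves whenever the sample does not lie in a hyperplane. Otherwise we put $V_j(P_n)=0$. Write $\mathcal G_j(P)$ for the balanced curves with variance $V_j(P)$. The set $\mathcal G_d$ is a canonical choice when one summary is wanted.

**Theorem 9** *Let $P$ have bounded support not contained in a hyperplane, with $r,R$ as in (3). Then, almost surely,*

$$\sup_{\hat g\in\mathcal G(P_n)}\ \inf_{g\in\mathcal G(P)}\|\hat g-g\|_{L^2}\to0,$$

*and the same holds with $\mathcal G_j$ in place of $\mathcal G$. For every $n$ and $j$,*

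$$E|V_j(P_n)-V_j(P)|\le\frac{864\,R^3}{r\sqrt n}.$$

**Proof** Let $\mu_n$ be the sample mean, and let $\delta_n$ be the distance between the centered lift zonoids. By (1),

$$\delta_n\le|\mu_n|+\sup_{|v|=1,\,|c|\le R}|(P_n-P)(v\cdot y-c)_+|.$$

This tends to zero almost surely, because the class of functions is compact in the uniform norm on $\Omega$. Symmetrization and the contraction inequality (van der Vaart and Wellner, 1996) bound the expected supremum by $8R/\sqrt n$. So $E\delta_n\le9R/\sqrt n$.

If $\delta_n\le r/4$, both bodies lie in $\mathcal Z(r/2,2R)$. Lemma 5 and (8) then give the two convergence statements, as well as $|V_j(P_n)-V_j(P)|\le96R^2\delta_n/r$. This inequality also holds if $\delta_n>r/4$, since both values lie in $[0,16R^2]$. Take expectations. ■

Because of the supremum, it does not matter which solution of the sample equations is found. If $\mathcal G_j(P)$ is a single curve up to reversal, every choice from $\mathcal G_j(P_n)$ is consistent for it, up to reversal.

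### 3.1 Stability of Half-Curves

A rate for the curve itself needs more structure. For the rest of Section 3, assume:

**(S)** $\Omega$ is the closure of a bounded connected open set with $C^\infty$ boundary, and $P$ has a density $p$ that is $C^\infty$ and positive on $\Omega$.

Put $\beta=2/(d+1)$. For a distribution $Q$ on $\Omega$ with mean $\mu_Q$, let

$$\Delta=\Delta(Q)=\sup_{\text{cuts }\phi}\big|(Q-P)[\phi\,(1,y)]\big|.$$

Then $|\mu_Q|\le\Delta$, and $\delta(Z(Q),Z(P))\le C\Delta$ by (1). In this subsection, half-curves of $Q$ are those of its centered lift zonoid. For any half-curve write

$$x=M/t,\qquad w=g-x,\qquad\text{so that}\quad x'=w/t.$$

A cut of $Q$-mass $t$ has $P$-mass at most $t+\Delta$. By the interior ball condition, its depth $c-\min_\Omega v\cdot y$ is at most $C(t+\Delta)^\beta$. This bounds $\alpha$. By (5) and a dyadic sum, every half-curve of $Q$ with $\Delta$ small satisfies

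$$|w(t)|\le Ct^\beta,\qquad s\big((\Delta,t]\big)\le Ct^\beta\qquad(\Delta\le t\le1/2).\tag{9}$$

In particular, balanced curves of $P$ have finite length and have endpoints.

Call $g\in\mathcal G(P)$ *transversal* if the following two conditions hold.

- Its normal hyperplanes for $0<t<1$ are transversal to $\partial\Omega$.
- Each endpoint lies on $\partial\Omega$, the second fundamental form is definite there, and the tangent hyperplane meets $\Omega$ only there.

If $\Omega$ is convex with positive curvature, every balanced curve is transversal.

Fix a transversal $g$. Let $F(t,\cdot)$ be the gauge function of $Z_t(P)/t$. For $z\ne0$, let $(v,c)$ be the contact element at $(t,tz/F(t,z))$, and put

$$N(t,z)=v,\qquad a(t,z)=c-v\cdot z/F(t,z).$$

**Lemma 10** *For some $\rho_0>0$, the functions $F,N,a$ are smooth functions of $(t^\beta,z)$, with bounded derivatives up to $t=0$, on*

$$U=\{(t,z):0<t<3/4,\ |z-x(t)|<\rho_0\}.$$

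*Moreover, $a=0$ at $t=0$.*

**Proof** The map $(v,c)\mapsto(t,m)$ is a homeomorphism onto $\partial Z\cap\{0<t<1\}$, by Proposition 3(a). It is smooth near a hyperplane $H$ transversal to $\partial\Omega$, with differential

$$(\dot v,\dot c)\mapsto\int_H(\dot c-\dot v\cdot y)(1,y)\,p(y)\,d\mathcal H^{d-1}(y).\tag{10}$$

If this vanishes, then $\int_H(\dot c-\dot v\cdot y)^2p=0$. So the differential is injective, and $\partial Z$ is smooth along the path. This proves the claim away from $t=0$.

Near the endpoint, let $y(v)$ minimize $v\cdot y$ on $\Omega$. The map $v\mapsto y(v)/|y(v)|$ is a local diffeomorphism. The Morse lemma with parameters gives coordinates $(\zeta,\zeta_d)\in\mathbf R^{d-1}\times[0,\infty)$ on $\Omega$ in which

$$v\cdot(y-y(v))=|\zeta|^2+\zeta_d.$$

In a cap of depth $b$, rescale $\zeta$ by $\sqrt b$ and $\zeta_d$ by $b$. The integral of a smooth function over the cap becomes $b^{1/\beta}$ times a smooth function of $(\sqrt b,v)$. That function is even in $\sqrt b$, hence smooth in $(b,v)$.

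Thus $t^\beta=b\,\Phi(b,v)$ with $\Phi$ smooth and positive, and $m/t=y(v)+O(b)$ is smooth. The map $(b,v)\mapsto(t^\beta,m/|m|)$ is therefore a local diffeomorphism up to $b=0$. The claims follow, since $N=v$ and $a=b+v\cdot(y(v)-m/t)$. ■

For a small $t_0$ chosen below, the *label* of a half-curve is $\theta=M(t_0)/|M(t_0)|$. Let $\theta_0$ be the label of $g$. For bounded continuous $G:S^{d-1}\times\mathbf R\to\mathbf R^{1+d}$, write $(Q_k-P)/\varepsilon_k\to G$ if

$$(Q_k-P)[\phi\,(1,y)]/\varepsilon_k\to G(v,c)$$

uniformly over all $(v,c)$ and all cuts $\phi$ along $(v,c)$.

**Lemma 11** *For sufficiently small $t_0$, the following hold.*

*(a) Let $\tilde g$ and $\hat g$ be half-curves of $P$ and $Q$. If their labels are close to $\theta_0$ and $\Delta$ is small, then*

$$|\hat M-\tilde M|+t|\hat g-\tilde g|\le C(|\hat\theta-\tilde\theta|+\Delta)\quad\text{on }(0,1/2].$$

*(b) Let $\varepsilon_k\to0$ and $(Q_k-P)/\varepsilon_k\to G$. Let $g_k$ be half-curves of $Q_k$ with $(\theta_k-\theta_0)/\varepsilon_k\to\dot\theta$. Then $(g_k-g)/\varepsilon_k$ and $(M_k-M)/\varepsilon_k$ converge uniformly on each compact subset of $(0,1/2]$. The limits are continuous linear functions of $(\dot\theta,G)$.*

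**Proof** *Staying in $U$.* By (9), $\hat x$ moves by at most $Ct_0^\beta$ on $[\Delta,t_0]$. The slices at $t_0$ are within $C\Delta$ of each other, so

$$|\hat x(t_0)-\tilde x(t_0)|\le C(|\hat\theta-\tilde\theta|+\Delta/t_0).$$

For small $t_0$, close labels and small $\Delta$, both $\hat x$ and $\tilde x$ are therefore within $\rho_0/4$ of $x$ on $[\Delta,t_0]$. We work on $[t_1,1/2]$, where $t_1=C_1\Delta$ and $C_1$ is large, for as long as both stay within $\rho_0/2$ of $x$.

*A perturbed equation.* Take a contact element $(t,\hat M,v,c)$ of the centered $Z(Q)$. It comes from a cut $\phi$ along $(v,c^\circ)$, where $c^\circ=c+v\cdot\mu_Q$. Evaluate the same cut under $P$:

$$(t^\circ,t^\circ x^\circ)=(t,\hat M+t\mu_Q)-(Q-P)[\phi\,(1,y)].\tag{11}$$

Then $|t^\circ/t-1|+|x^\circ-\hat x|\le C\Delta/t$, so $(t^\circ,x^\circ)\in U$. By the definitions of $F,N,a$,

$$F(t^\circ,x^\circ)=1,\qquad v=N(t^\circ,x^\circ),\qquad c^\circ-v\cdot x^\circ=a(t^\circ,x^\circ).\tag{12}$$

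Put $\Pi=I-NN^\top$. With all functions evaluated at $(t,\hat x)$, define the defects

$$\xi_0=F-1,\qquad\xi_1=N\cdot\hat w-a,\qquad\xi_2=\Pi\hat\nu.$$

By (12) and Lemma 10, each is $O(\Delta/t)$. For $\xi_1$, use (4) at continuity points and take one-sided limits. For $\xi_2$, use (B2); this bound holds $d\hat s$-almost everywhere.

The quantity $\hat\ell=t\,\Pi\hat w$ satisfies

$$\hat x'=\frac{\hat w}t,\qquad\hat w=\frac{\hat\ell}t+(a+\xi_1)N,\qquad d\hat\ell=B(t,\hat x,\hat w)\,dt+t\,\xi_2\,d\hat s,\tag{13}$$

where $B(t,z,w)=(t\,\partial_t\Pi+\partial_z\Pi[w])w$. The curve $\tilde g$ satisfies the same system with zero defects. By Lemma 10 and (9), $aN$ and $B$ have Lipschitz constant $Ct^\beta$ in $(z,w)$ on the relevant region.

*Proof of (a).* Put $X=t|\hat x-\tilde x|$ and $W=|\hat\ell-\tilde\ell|$. Then

$$t|\hat w-\tilde w|\le W+Ct^\beta X+C\Delta.$$

By (9), both $W(t_1)$ and $\int_{t_1}^t\tau|\xi_2|\,d\hat s$ are at most $C\Delta t^\beta$. Hence

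$$
\begin{aligned}
W(t)&\le C\Delta t^\beta+C\int_{t_1}^t\tau^{\beta-1}(X+W)\,d\tau,\\
X(t)&\le\frac t{t_0}X(t_0)+t\,\Big|\int_{t_0}^t\frac{W+C\tau^\beta X+C\Delta}{\tau^2}\,d\tau\Big|.
\end{aligned}\tag{14}
$$

These constants do not depend on $t_0$. The suprema $\bar X,\bar W$ over $[t_1,t_0]$ satisfy

$$\bar W\le Ct_0^\beta(\Delta+\bar X+\bar W),\qquad\bar X\le X(t_0)+\bar W+Ct_0^\beta\bar X+C\Delta.$$

For small $t_0$, this gives $\bar X+\bar W\le C(X(t_0)+\Delta)$. Gronwall's inequality extends the bound beyond $t_0$. Applied first with $g$ as the comparison curve, it shows that neither path leaves the tube before $1/2$. For $t\le t_1$, the claim follows from boundedness.

*Proof of (b).* By (a) and (12), the contact elements along $M_k$ converge locally uniformly to those along $M$. Insert (11) into (12) and apply Taylor's formula. The defects divided by $\varepsilon_k$ converge locally uniformly to continuous functions $\dot\xi_0,\dot\xi_1,\dot\xi_2$. These are linear in $G$ and are $O(\|G\|_\infty/t)$.

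Also $ds_k=(1+o(1))\,\nu\cdot dg_k$ and $g_k\to g$ locally uniformly. So $ds_k$ converges weakly to the atomless measure $ds$ on compact subintervals of $(0,1/2]$.

By (13) and the Arzelà–Ascoli theorem, the difference quotients of $x$ and $\ell$ have locally uniform subsequential limits $\dot x,\dot\ell$. By (a) and (14), $t\dot x$ is bounded and $\dot\ell=O(t^\beta)$. Passing to the limit in (13) gives

$$
\begin{aligned}
\dot x'&=\dot w/t,\qquad\dot w=\dot\ell/t+\partial_z(aN)\dot x+\dot\xi_1N,\\
\dot\ell(t)&=\int_0^t(\partial_zB\,\dot x+\partial_wB\,\dot w)\,d\tau+\int_0^t\tau\dot\xi_2\,ds.
\end{aligned}\tag{15}
$$

The value $\dot x(t_0)$ is linear in $\dot\theta$ and $\dot\xi_0(t_0)$, because $x_k(t_0)=(1+\xi_0)\theta_k/F(t_0,\theta_k)$.

The estimates (14) show that the integral form of (15) is a contraction on $(0,t_0]$ in the norm $\sup t|\dot x|+2\sup|\dot\ell|$. On $[t_0,1/2]$ it is a regular linear system. So (15) has a unique solution, depending linearly and continuously on $(\dot\theta,G)$. The whole sequence therefore converges. ■

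Every label is attained by a half-curve of $P$, by the degree statement of Lemma 7 together with Lemma 5. Near $\theta_0$ this half-curve is unique, by Lemma 11(a). The same holds near the label $\theta_0^*$ of the reversal $g^*$.

Let $\Pi_0$ be the projection onto $\nu(1/2)^\perp$. The *mismatch* of two half-curves $g_1,g_2$ is

$$\big(\Pi_0(M_1+M_2)(\tfrac12),\ \Pi_0(g_1-g_2)(\tfrac12)\big)\in\mathbf R^{2d-2}.$$

Let $S(\theta,\theta^*)$ be the mismatch of the half-curves of $P$ with these labels. By Lemma 11, $S$ is continuous near its zero $(\theta_0,\theta_0^*)$ and is differentiable there.

**Definition 12** *A transversal balanced curve is nondegenerate if $DS(\theta_0,\theta_0^*)$ is invertible.*

Thus the linearized boundary value problem has no nonzero solution. This is the counterpart of a simple eigenvalue; see Section 4.2.

### 3.2 Rate of Convergence and Efficiency

**Theorem 13** *Assume (S), and let $g\in\mathcal G(P)$ be transversal and nondegenerate. There are $\eta,C>0$ with the following properties.*

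*(a) Every distribution $Q$ on $\Omega$ with $\Delta(Q)$ sufficiently small has a balanced curve within $L^2$ distance $\eta$ of $g$. Every such curve $\hat g$ satisfies*

$$\sup_{0<t<1}t(1-t)\,|\hat g(t)-g(t)|\le C\Delta(Q).$$

*(b) Let $\hat g_n$ be any such curve for $P_n$, and let $J\subset(0,1)$ be compact. Then $\sqrt n(\hat g_n-g)$ converges in distribution, in the uniform norm on $J$, to a centered Gaussian process. The estimator is asymptotically efficient in the nonparametric model of distributions on $\Omega$.*

**Proof** Centering shifts a curve by $\mu_Q$, which is linear in $Q-P$. We may therefore work with centered curves.

*The bound.* By Lemma 11(a), it suffices to bound the distance between the pairs of labels by $C\Delta$. Suppose no $\eta,C$ achieve this. Then there are $Q_k$ and $g_k\in\mathcal G(Q_k)$ whose label distances $\varepsilon_k$ tend to zero, with $\Delta(Q_k)/\varepsilon_k\to0$. Along a subsequence, the normalized label differences converge to a unit vector. The two halves of $g_k$ have mismatch zero. By Lemma 11(b) with $G=0$, the unit vector lies in the kernel of $DS$. This is a contradiction.

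*Existence.* Let $D$ be a small ball around $(\theta_0,\theta_0^*)$ whose closure contains no other zero of $S$. Then $\deg(S,D,0)=\pm1$. Let $\tilde Z\in\mathcal Z(r/3,3R)$ be smooth and close to $Z(P)$. The map $\Theta$ that sends $(\omega,\omega^*)$ to the labels of $M_\omega$ and $M_{\omega^*}$ has degree one.

By Lemma 5 and the uniqueness of half-curves of $P$, the mismatch for $\tilde Z$ is uniformly close to $S\circ\Theta$ on $\Theta^{-1}(\bar D)$. By homotopy invariance and the product formula, it has degree $\pm1$ on $\Theta^{-1}(D)$. So it has a zero.

At this zero, $M_\omega(1/2)$ and $-M_{\omega^*}(1/2)$ lie on $\partial\tilde Z_{1/2}$ and differ by a multiple of $\nu(1/2)$. Both inner normals are close to $\nu(1/2)$, so convexity forces the two points to coincide. The two velocities then satisfy the same equation $v\cdot g=c$ and differ by a multiple of $\nu(1/2)$. They coincide as well, and the halves join to a balanced curve.

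For small $\Delta(Q)$, let $\tilde Z\to Z(Q)$. Lemma 5 gives a balanced curve of $Q$ with labels in $\bar D$. By Lemmas 4 and 11(a), it is within $\eta$ of $g$ if $D$ and $\Delta(Q)$ are small.

*The limit law.* Let $(Q_k-P)/\varepsilon_k\to G$, and let $g_k$ be any curves as in (a). Their label differences are $O(\varepsilon_k)$. By Lemma 11(b), every limit of the normalized differences solves

$$DS(\dot\theta,\dot\theta^*)+\mathcal BG=0$$

for a continuous linear map $\mathcal B$. The solution is unique. Hence $(g_k-g)/\varepsilon_k\to\mathcal LG$ uniformly on $J$, with $\mathcal L$ continuous and linear. In other words, every selection $Q\mapsto\hat g$ is Hadamard differentiable at $P$, tangentially to the continuous functions $G$.

The functions $1\{v\cdot y\le c\}(1,y)$ form a bounded VC class on $\Omega$. Their empirical process converges to a Gaussian process $\mathbb G$, which is continuous in $(v,c)$ because $P$ has a density. Almost surely no hyperplane contains more than $d$ sample points, so the same limit holds over all cuts. The delta method gives $\sqrt n(\hat g_n-g)\Rightarrow\mathcal L\mathbb G$.

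Finally, the empirical measure is efficient on a bounded Donsker class (van der Vaart and Wellner, 1996, Section 3.11). Hadamard differentiable functions of efficient estimators are efficient (van der Vaart, 1998, Theorem 25.47). ■

**Corollary 14** *Assume (S), and suppose that all balanced curves of $P$ are transversal and nondegenerate. Then $\mathcal G(P)$ is finite. In the norm $\sup_t t(1-t)|\cdot|$, the Hausdorff distance between $\mathcal G(P_n)$ and $\mathcal G(P)$ is $O_P(n^{-1/2})$.*

**Proof** The set $\mathcal G(P)$ is compact by Lemma 5, and discrete by Theorem 13(a) with $Q=P$. By Theorem 9, every sample curve eventually lies in one of the finitely many neighborhoods from Theorem 13(a). Each of these contains a sample curve, and $\Delta(P_n)=O_P(n^{-1/2})$. ■

## 4. Examples

### 4.1 Nearly Uniform Densities on a Ball

**Proposition 15** *There is $\eta_d>0$ with the following property. If $p$ is smooth and positive on the closed unit ball and $|\nabla\log p|\le\eta_d$, then all its balanced curves are principal curves. In particular, it has at least $d$ principal curves.*

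**Proof** Put the origin at the center of the ball, and let $\eta=\sup|\nabla\log p|$. Constants depend only on $d$. Write a balanced curve as $g=c\nu+b$ with $b\perp\nu$.

Since $M$ is $C^1$, (10) shows that $(\nu,c)$ is $C^1$ in $t$. So is $s$, because $dc=g\cdot d\nu+ds$. Moreover,

$$\int_H\big(s'-\nu'\cdot(y-g)\big)(1,y-g)\,p=(1,0).$$

If $s'=0$, the second component gives $\nu'=0$, which contradicts the first. So $s'>0$. Let $\Sigma$ be the covariance of the slice $H$, and let $\mu$ be its mean minus $g$. The curvature $\kappa=d\nu/ds$ satisfies

$$\kappa=\frac{\Sigma^{-1}\mu}{1+\mu^\top\Sigma^{-1}\mu},\qquad\frac{dc}{ds}=1+\kappa\cdot b,\qquad\frac{d|b|^2}{ds}=-2c\,\kappa\cdot b.$$

The first identity is the equation of Beinert et al. (2021).

The slice is a ball of squared radius $1-c^2$. Therefore

$$\Sigma=\frac{1-c^2}{d+1}\big(I+O(\eta)\big),\qquad\mu=-b+O\big(\eta(1-c^2)\big).$$

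So $|b|$ is nonincreasing whenever $c\le0$ and $|b|>C\eta(1-c^2)$. By (5), $b(0+)=0$, since $M/t$ and $c\nu$ lie in the same shrinking cap. For $c\le0$, the quantity $1-c^2$ is comparable to the increasing function $t^\beta$. Up to the first zero of $c$, we thus have $|b|\le C\eta(1-c^2)$ and $|\kappa|\le C\eta$.

While $|c|\le1/2$, we have $|\kappa|\le C(|b|+\eta)$. Gronwall's inequality keeps $|b|+|\kappa|\le C\eta$ until $c=1/2$. For small $\eta$, this happens at a time $t>1/2$. By reversal, the bound holds along the whole curve.

Consequently $\frac d{ds}\,\nu\cdot(y-g)=-1+O(\eta)<0$ for all $y\in\Omega$. The sets $A_t$ increase, and Proposition 3(b) and Theorem 8 apply. ■

### 4.2 Axes of an Ellipsoid

**Proposition 16** *Let $P$ be uniform on a solid ellipsoid with semi-axes $a_1,\dots,a_d$. The $i$th axis is a transversal balanced curve. It is nondegenerate provided that*

$$\frac{a_i^2}{a_j^2}\ne\frac{(k+1)(k+d+1)}{d+1}\qquad\text{for all }j\ne i\text{ and }k=0,1,2,\dots$$

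**Proof** The first claim follows from Proposition 3(c) and symmetry. Let $y(t)$ be the $t$-quantile of one coordinate of the uniform distribution on the unit ball. Then $Z_t=I(t)\Omega$, where $I'=-y$ and $I$ is proportional to $(1-y^2)^{(d+1)/2}$. The axis corresponds to $M=-Ia_ie_i$.

Linearizing the equation of free motion gives $\dot M_j''=(a_i^2/a_j^2)(I''/I)\dot M_j$ for $j\ne i$. With $\dot M_j=I\,f(y)$, this becomes

$$(1-y^2)f_{yy}-(d+3)yf_y+(d+1)(a_i^2/a_j^2-1)f=0.$$

By (15), degeneracy would give a nonzero solution with $If\to0$ at both ends. The exponents at $y=\pm1$ are $0$ and $-(d+1)/2$, so $f$ would be regular at both. For this Gegenbauer equation, that requires $(d+1)(a_i^2/a_j^2-1)=k(k+d+2)$ for some integer $k\ge0$. ■

The case $k=0$ is the usual requirement that the covariance eigenvalue be simple.

## 5. Conclusion

Stated for half-spaces, self-consistency can be solved exactly on a sample. For bounded full-dimensional distributions, solutions exist, and all of them approach solutions for the population. Under smoothness, transversality and nondegeneracy, they are efficient at the parametric rate away from the endpoints. For this class of curves, which includes the regular weak principal curves with continuous coordinate mapping on a convex support, no choice of model complexity is needed.

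Several questions remain. We have not shown that nondegeneracy is generic, and we have not given an algorithm with a running time guarantee for computing $\mathcal G(P_n)$. The results do not analyze the kernel algorithm of Gerber and Whitaker (2013). Unbounded distributions, spirals, closed curves and principal manifolds of higher dimension would need further arguments.

## References

A. Abbondandolo and M. Schwarz. A smooth pseudo-gradient for the Lagrangian action functional. *Advanced Nonlinear Studies*, 9:597–623, 2009.

R. Beinert, A. Bërdëllima, M. Gräf, and G. Steidl. On the dynamical system of principal curves in $\mathbb R^d$. arXiv:2108.00227, 2021.

V. Benci. Periodic solutions of Lagrangian systems on a compact manifold. *Journal of Differential Equations*, 63:135–161, 1986.

G. Biau and A. Fischer. Parameter selection for principal curves. *IEEE Transactions on Information Theory*, 58:1924–1939, 2012.

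L. Buhovsky, V. Humilière, and S. Seyfaddini. An Arnold-type principle for non-smooth objects. *Journal of Fixed Point Theory and Applications*, 24, 2022.

S. Delattre and A. Fischer. On principal curves with a length constraint. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 56, 2020.

T. Duchamp and W. Stuetzle. Extremal properties of principal curves in the plane. *Annals of Statistics*, 24:1511–1520, 1996a.

T. Duchamp and W. Stuetzle. Geometric properties of principal curves in the plane. In *Robust Statistics, Data Analysis, and Computer Intensive Methods*. Springer, 1996b.

C. Genovese, M. Perone-Pacifico, I. Verdinelli, and L. Wasserman. Nonparametric ridge estimation. *Annals of Statistics*, 42:1511–1545, 2014.

S. Gerber and R. Whitaker. Regularization-free principal curve estimation. *Journal of Machine Learning Research*, 14:1285–1302, 2013.

M. Hallin, K. Nordhausen, and U. Radojicic. Directional nonlinear principal components: a measure transportation approach. arXiv:2611.02158, 2026.

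T. Hastie and W. Stuetzle. Principal curves. *Journal of the American Statistical Association*, 84:502–516, 1989.

B. Kégl, A. Krzyżak, T. Linder, and K. Zeger. Learning and design of principal curves. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 22:281–297, 2000.

G. Koshevoy and K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli*, 4:377–399, 1998.

K. Meng and C. Perez. Principal manifold estimation with Riemannian templates. arXiv:2604.04272, 2026.

R. Palais. Lusternik–Schnirelman theory on Banach manifolds. *Topology*, 5:115–132, 1966.

A. V. Pogorelov. Quasi-geodesic lines on a convex surface. *Matematicheskii Sbornik*, 25:275–306, 1949.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

C. Viterbo. Symplectic topology as the geometry of generating functions. *Mathematische Annalen*, 292:685–710, 1992.

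A. Warren, A. Afanassiev, F. Kobayashi, Y.-H. Kim, and G. Schiebinger. Principal curves in metric spaces and the space of probability measures. arXiv:2505.04168, 2025.
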